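# The exact discrimination capacity of projective histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

A projective histogram maps each element of a multiset to $d$ features and records a $b$-bin histogram of each feature. Seo, Loukas and Perraudin introduced this aggregation function with the guarantee that it can tell apart any $bd$ multisets chosen by an adversary. We ask how many it can really tell apart. Singletons limit the answer to $b^d$, whereas random features reach only about $b^{d/2}$. We prove that the answer is exactly $b^d$ for all but finitely many pairs $(b,d)$ with $b\ge3$. For two bins and large $d$, it is at least $\lfloor1.92^d\rfloor$. We also show that summing the same quantized features reduces the capacity to roughly its square root when $b$ is large.

## 1 Introduction

An aggregation function in a graph neural network usually has two parts: a learned map $\varphi$ that acts on each element of a multiset, and a fixed rule that pools the results. Seo, Loukas and Perraudin [1] proposed to judge the pooling rule by a game. An adversary presents $t$ multisets, and the learner must choose $\varphi$ so that all of them receive different representations. For this game they designed the *projective histogram*, which sorts each of the $d$ outputs of $\varphi$ into $b$ bins and counts. Their guarantee covers $t\le bd$, the number of counters.

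We ask for the true value of the game. The histogram sees an element only through the $d$ bins into which it falls, so $b^d+1$ singletons defeat it. One might expect larger multisets to do so much sooner. A family built from few elements leaves the learner few choices with which to avoid about $t^2/2$ collisions. When elements receive integer labels that are summed, this effect is decisive: $N$ labels can handle only $N^{1/2+o(1)}$ sets in the worst case [3].

Our main contribution is to show that, for histograms, singletons are the worst case. If $b\ge3$ and $b^d$ exceeds an absolute constant, then any $b^d$ multisets can be separated, whatever their cardinalities and multiplicities.

Our second contribution concerns the remaining parameters. We give an explicit exponential bound for all $b$ and $d$. For two bins we obtain a growth rate of $1.92$, against the upper bound of $2$.

Finally, we compare the histogram with the sum when both receive $d$ features with $b$ levels. For large $b$, the capacity of the histogram is essentially the square of that of the sum.

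### 1.1 Our results in relation to earlier work

A first line of work studies aggregation with real-valued features. Sums are injective on multisets of bounded size over a countable domain [4], and the dimension needed for continuous injective aggregation is studied in [5, 6, 7]. These results allow unlimited precision and do not bound the capacity of a fixed set of bins. The only guarantee stated for the latter that we know is the bound $bd$ of [1, Theorem 2.3]. Our proofs do not use it.

A second line concerns hashing and search. A projective histogram is a Count-Min sketch [8] whose hash functions are chosen after seeing the inputs. Work on multiset sketches [9] and coin weighing [10, 11] mostly treats structured families, such as all multisets of bounded support. For an arbitrary family, the best bound we know is the folklore one: random features separate about $b^{d/2}$ multisets. By the birthday paradox, uniformly random features do no better even on singletons. The case $d=1$ is essentially Bondy's theorem that $t$ sets are distinguished by their traces on $t-1$ points [12].

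Closest to our question is the work of Axenovich, Caro and Yuster [3], who extended a construction of Bollobás and Pikhurko [2]. They showed that distinguishing $t$ sets by sums of positive integer labels can require labels as large as $t^{2-o(1)}$. Our bound for sums adapts their construction. Our main theorem shows that histograms escape this barrier entirely.

**Notation.** We write $[b]=\{1,\dots,b\}$ and $N=b^d$, with $b\ge2$ and $d\ge1$. Multisets are finite, and their elements lie in an infinite domain $D$. The *size* $\|\boldsymbol v\|_0$ of a vector is its number of nonzero entries, and $\boldsymbol e_u$ is a standard basis vector.

## 2 The discrimination capacity of projective histograms

Partition $[-1,1]$ into $b$ intervals $I_1,\dots,I_b$ of equal length. For $\varphi:D\to[-1,1]^d$, the projective histogram with uniform kernel is the $d\times b$ matrix

$$
[\mathtt{phist}(\mathcal X)]_{i,l}=\sum_{x\in\mathcal X}1\{[\varphi(x)]_i\in I_l\}.
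$$

**Definition 2.1 (capacity).** The capacity $T(d,b)$ is the largest $t$ such that, for any $t$ distinct multisets, some $\varphi$ makes their projective histograms pairwise distinct.

In the language of [1], this is the largest $t$ for which $\mathtt{phist}$ is $(t,0)$-injective. Lower bounds on it therefore give $(t,\delta)$-injectivity at every precision $\delta\ge0$. Singletons show that

$$
T(d,b)\le b^d. \tag{1}
$$

The same upper bound holds at precision $\delta$ whenever $D$ contains $b^d+1$ points at mutual distances greater than $\delta$.

### 2.1 Singletons are the worst case

Our main result is that (1) is attained.

**Theorem 2.1.** *There is an absolute constant $N_0$ such that*

$$
T(d,b)=b^d\qquad\text{whenever } b\ge3 \text{ and } b^d\ge N_0 .
$$

(The proofs are given in the appendices.) A full $d$-dimensional histogram has $b^d$ counters and is also subject to (1). Thus its $d$ marginals, which use only $bd$ counters, have exactly the same capacity.

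The constant $N_0$ produced by the proof is very large. The following weaker bound has no threshold.

**Proposition 2.1.** *We have $T(1,b)=b$, and $T(d,b)\ge\lfloor\frac12(b/\sqrt2)^d\rfloor$ for all $d\ge2$.*

Most experiments in [1] use $b=8$ and $d=32$. The capacity then lies between $2^{79}$ and $2^{96}$, while $bd=256$.

### 2.2 Aggregation with fewer counters

**Two bins.** For $b=2$ we do not determine the capacity, but we come much closer to $2^d$ than to the birthday bound $2^{d/2}$.

**Theorem 2.2.** *For all sufficiently large $d$, we have $T(d,2)\ge\lfloor1.92^d\rfloor$.*

**Sum.** With exact real arithmetic, one generic feature lets a sum separate any finite family. A meaningful comparison must therefore fix the resolution. Let $P$ be the set of the $b$ bin centers. Define $T_{\rm sum}(d,b)$ as in Definition 2.1, for the aggregation $\sum_{x\in\mathcal X}\varphi(x)$ with $\varphi:D\to P^d$.

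**Theorem 2.3.** *With $r=\lceil\log_2b\rceil$,*

$$
\lfloor b^{d/2}\rfloor\le T_{\rm sum}(d,b)<8r\sqrt d\,(3rb)^{d/2}.
$$

*In particular, $T_{\rm sum}(d,b)=T(d,b)^{1/2+o(1)}$ as $b\to\infty$, uniformly in $d$.*

The histogram has $b$ times as many outputs as the sum, but both use the same learned maps $\varphi$.

## 3 A construction of separating features

### 3.1 Labelling the elements

Choosing $\varphi$ amounts to giving each element a label in $[b]^d$. Two multisets collide when the difference of their multiplicity vectors has zero histogram. We treat these differences according to their size, an idea also used in [3].

- **Size at most three.** We first merge elements until at most $N$ remain. They can then receive distinct labels, which rules out all such collisions.
- **Size at least eight.** Under sufficiently random labels, each difference vanishes with probability $O(N^{-2.1})$. A union bound suffices.
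- **Sizes four to seven.** Here the union bound can fail by a power of $N$. We label elements one at a time, always choosing the one with the greatest weighted risk of collision. Early on, too few labels have been assigned to block many choices. Later, every remaining element has a small risk.

The last step weights constraints by conditional probabilities, in the manner of Erdős and Selfridge [13]. Its analysis resembles that of the game in which one repeatedly empties the fullest of several cups [14].

This procedure needs a constant fraction of the labels to remain unused. When almost $N$ elements survive the merging, we show that most of the family is a translated and rescaled copy of the singletons. We then apply the procedure to a small set of elements and label the rest by a random injection.

### 3.2 Further considerations

**Why three bins?** A difference of size four can vanish in one row with probability $(2b-1)/b^3$. The procedure needs the $d$-th power of this probability to be much smaller than $t^{-3/2}$. For $t=b^d$, this means $(2-1/b)^2<b$, which holds exactly when $b\ge3$.

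**Features outside the bins.** If $\varphi$ may leave $[-1,1]$, so that a row can ignore an element, the capacity becomes exactly $T(d,b+1)$. It is no larger, because the ignored elements form an unobserved extra bin.

For the converse, pad the multisets to equal cardinality with copies of a new element, and separate them with $b+1$ bins. Permute the bins in each row so that the new element falls in the last one. The last counter of a row is determined by the others, so it can be dropped. Under this convention, Theorem 2.1 thus also covers two bins.

**Counting queries.** The same argument with one visible bin turns each row into a query asking how many elements lie in a chosen set. By Theorem 2.2, for large $t$, any $t$ multisets can be distinguished by $\lceil1.063\log_2t\rceil$ nonadaptive counting queries. The birthday argument uses about $2\log_2t$, and singletons require $\log_2t$.

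**Realizing the features.** The map $\varphi$ only has to send finitely many points into the interiors of prescribed bins. For Euclidean inputs, a perceptron with one hidden layer can do so [15]. We make no claim about its width or about whether training will find it.

## 4 Conclusion

We determined the capacity of the projective histogram for all but finitely many parameter pairs with at least three bins. It equals the number of labels available to a single element, whereas summing the same features can lose half of the exponent. Two questions remain open: whether there are any exceptional pairs with $b\ge3$, and whether $T(d,2)=2^d$.

## A Preliminaries and proof of Proposition 2.1

Represent a family of multisets by the set $X\subset\mathbb Z^U$ of its multiplicity vectors, where $U$ is a finite nonempty set of elements. A *difference* is a vector $\boldsymbol x-\boldsymbol x'$ with distinct $\boldsymbol x,\boldsymbol x'\in X$.

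Let $Q=[b]^d$ be the set of labels. For $z\in Q$, let $\iota(z)$ be the $d\times b$ matrix with ones at the positions $(i,z_i)$ and zeros elsewhere. A labelling $h:U\to Q$ defines the linear map

$$
H(\boldsymbol v)=\sum_{u\in U}v_u\,\iota(h(u)).
$$

This is the projective histogram for any $\varphi$ with $[\varphi(u)]_i\in I_{h(u)_i}$. We must therefore find a labelling with $H(\boldsymbol v)\ne0$ for every difference $\boldsymbol v$.

Call $X$ *reduced* if, for all distinct $u,w\in U$, some difference is a multiple of $\boldsymbol e_u-\boldsymbol e_w$.

**Lemma A.1.** *If every reduced family of $t$ vectors can be separated, then so can every family of $t$ vectors. A reduced family has $|U|\le t$.*

*Proof.* If no difference is a multiple of $\boldsymbol e_u-\boldsymbol e_w$, merge $u$ and $w$ by adding their coordinates. The vectors stay distinct. A separating labelling of the new family lifts to the old one by giving $u$ and $w$ the same label. Repeat until the family is reduced. Then different pairs of elements correspond to different pairs of vectors, so $\binom{|U|}2\le\binom t2$. ∎

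**Lemma A.2.** *If $h$ is injective and $1\le\|\boldsymbol v\|_0\le3$, then $H(\boldsymbol v)\ne0$.*

*Proof.* This is clear for size one. Otherwise, in some row the elements of the support do not all share a bin. There are at most three of them, so one is alone in its bin. ∎

For $\theta$ uniform on $[0,2\pi)^b$, put

$$
\rho_s=\mathbb E\,\Big|\frac1b\sum_{l=1}^be^{\mathrm i\theta_l}\Big|^s,\qquad p_s=\rho_s^{\,d}.
$$

The next bound uses the standard combination of Fourier inversion and Hölder's inequality [16, 17].

**Lemma A.3.** *For nonzero integers $a_1,\dots,a_s$ and any matrix $\boldsymbol A$, at most $N^sp_s$ tuples in $Q^s$ satisfy $\sum_ja_j\iota(z^{(j)})=\boldsymbol A$.*

*Proof.* Choose the labels independently and uniformly. The probability of equality in a given row is at most

$$
\mathbb E\prod_{j=1}^s\Big|\frac1b\sum_le^{\mathrm ia_j\theta_l}\Big|
\le\prod_{j=1}^s\Big(\mathbb E\Big|\frac1b\sum_le^{\mathrm ia_j\theta_l}\Big|^s\Big)^{1/s}=\rho_s,
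$$

because $a_j\theta$ is uniform modulo $2\pi$. The $d$ rows are independent. ∎

We will use random processes that label one element at a time. At each step, depending on its history, a process either stops or selects an unlabelled element and draws its label. Call the process *$K$-spread* if, given any history, each label is drawn with probability at most $K/N$.

By successive conditioning, $s$ specified unlabelled elements go on to receive $s$ specified labels with probability at most $(K/N)^s$. This holds whatever the order in which they are selected. The same bound holds for the labels drawn at $s$ specified steps.

**Lemma A.4.** *Fix an integer vector $\boldsymbol v$ of size at least $s$ and a matrix $\boldsymbol A$. The probability that a $K$-spread process labels the whole support of $\boldsymbol v$ and gives $H(\boldsymbol v)=\boldsymbol A$ is at most $K^sp_s$.*

*Proof.* Condition on the history up to the first time that exactly $s$ elements of the support are unlabelled. By Lemma A.3, at most $N^sp_s$ assignments to them give equality. Each has probability at most $(K/N)^s$. ∎

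**Proof of Proposition 2.1.** Take a reduced family of $t$ vectors. If $d=1$ and $t=b$, an injective labelling exists and makes $H$ injective.

If $d\ge2$ and $t\le\frac12(b/\sqrt2)^d$, then $|U|\le N/4$. A uniformly random injection is therefore $4/3$-spread. Expanding the fourth moment gives $\rho_4=(2b-1)/b^3\le2/b^2$. By Lemmas A.2 and A.4, the probability of a collision is at most

$$
\frac{t^2}2\Big(\frac43\Big)^4\Big(\frac2{b^2}\Big)^d\le\frac{32}{81}<1 .\qquad ∎
$$

## B Proof of Theorem 2.1

We first estimate the moments $\rho_s$. We then analyze the two ways in which labels will be drawn, and describe reduced families with almost $N$ elements.

**Lemma B.1.** *If $b\ge3$, then*

$$
p_3\le N^{-1.26},\quad p_4\le N^{-1.53},\quad p_5\le N^{-1.66},\quad p_7\le p_6\le N^{-1.8},\quad p_8\le N^{-2.1}.
$$

*Proof.* Expanding the power shows that $b^{2j}\rho_{2j}$ is the sum of $\binom j{k_1,\dots,k_b}^2$ over $k_1+\dots+k_b=j$. These sums are studied in [18]. For $j\le4$ we obtain $\rho_2=1/b$ and

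$$
b^2\rho_4=2-\frac1b,\qquad b^2\rho_6=\frac{6b^2-9b+4}{b^3},\qquad b^2\rho_8=\frac{24b^3-72b^2+82b-33}{b^5}.
$$

The values are bounded as follows.

| | $b=3$ | $b=4$ | $b=5$ | $b\ge6$ | bound for all $b\ge3$ |
|---|---|---|---|---|---|
| $b^2\rho_4$ | $5/3$ | $7/4$ | $9/5$ | $\le2$ | $b^{0.47}$ |
| $b^2\rho_6$ | $31/27$ | $1$ | $109/125$ | $\le6/b$ | $b^{0.2}$ |
| $b^2\rho_8$ | $71/81$ | $679/1024$ | $1577/3125$ | $\le24/b^2$ | $b^{-0.1}$ |

For $b=3$, use $3^{0.47}>1.67$, $3^{0.2}>1.24$ and $3^{-0.1}>0.89$. The remaining claims follow from $\rho_7\le\rho_6$ and the Cauchy–Schwarz inequality $\rho_s^2\le\rho_{s-1}\rho_{s+1}$. ∎

### B.1 Avoiding short differences

The following lemma holds for every $b\ge2$.

**Lemma B.2.** *Fix $\varepsilon,\eta\in(0,1)$ and an integer $r\ge4$. Let $|W|\le(1-\varepsilon)N$ and $M\ge1$. Let $V\subset\mathbb Z^W$ consist of at most $M$ vectors, each of size between $4$ and $r$. Suppose that*

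$$
M^{1-1/s}p_s\le N^{-\eta}\qquad\text{for }4\le s\le r. \tag{2}
$$

*Then there is a $(2/\varepsilon)$-spread process that labels all of $W$ with probability $1-o(1)$. Whenever it does so, the labelling is injective and $H(\boldsymbol v)\ne0$ for all $\boldsymbol v\in V$. The error term tends to zero as $N\to\infty$, at a rate depending only on $\varepsilon,\eta,r$.*

*Proof.* Set $q=\lceil2/\eta\rceil$, $\gamma=1/(2rq)$ and $R=4/(\varepsilon\gamma)$.

Consider a partial labelling and a vector $\boldsymbol v\in V$ of size $s$. Let $f(\boldsymbol v)$ be the number of unlabelled elements in its support. Let $\pi(\boldsymbol v)$ be the probability that $H(\boldsymbol v)=0$ if these elements receive independent uniform labels from all of $Q$. Define the *weight* of $\boldsymbol v$ and the *load* of an unlabelled element $u$ by

$$
\omega(\boldsymbol v)=\frac{R^{f(\boldsymbol v)}\pi(\boldsymbol v)}{Mp_s},\qquad L(u)=\sum_{\boldsymbol v\in V:\ v_u\ne0}\omega(\boldsymbol v).
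$$

By Lemma A.3, the total weight is initially at most $R^r$.

*The process.* At step $j$, select an unlabelled element $u$ of maximum load, and call this load $\lambda_j$. A label is:

- *used* if it has already been assigned;
- *heavy* if assigning it to $u$ would leave the vectors with $v_u\ne0$ with total weight greater than $\gamma\lambda_j$;
- *blocked* if assigning it to $u$ would complete the support of some $\boldsymbol v\in V$ and give $H(\boldsymbol v)=0$.

If at least $\varepsilon N/2$ labels are of none of these kinds, assign one of them uniformly at random. Otherwise stop. This process is $(2/\varepsilon)$-spread, and a completed labelling has the required properties. It remains to show that the process rarely stops early.

Suppose that $u$ were given a uniform label from $Q$. For each $\boldsymbol v$ with $v_u\neq0$, the mean of $\pi(\boldsymbol v)$ would be unchanged and $f(\boldsymbol v)$ would drop by one. The new total weight of these vectors would thus have mean $\lambda_j/R$. By Markov's inequality, at most $N/(\gamma R)=\varepsilon N/4$ labels are heavy. If $\lambda_j=0$, none is.

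At most $(1-\varepsilon)N$ labels are used. Hence the process can stop early only if more than $\varepsilon N/4$ labels are blocked.

*Decay of the loads.* We claim that, whenever step $j$ is reached,

$$
\lambda_j\le\frac{2R^rN^{\eta/2}}j. \tag{3}
$$

A completed step $i$ lowers the total weight by at least $(1-\gamma)\lambda_i\ge\lambda_i/2$. Also, $\lambda_j$ is at most the weight remaining before step $j$. Therefore

$$
\sum_{i\le j}\lambda_i\le2R^r. \tag{4}
$$

Next consider $\Psi=\sum_wL(w)^q$, summed over the unlabelled elements. Step $i$ removes the term $\lambda_i^q$. Every other load $L(w)$ grows by at most $\Delta_w$, the new total weight of the vectors whose support contains both $w$ and the element just labelled. Since the chosen label is not heavy, $\Delta_w\le\gamma\lambda_i$ and $\sum_w\Delta_w\le r\gamma\lambda_i$. The remaining terms of $\Psi$ thus grow in total by at most

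$$
q\big((1+\gamma)\lambda_i\big)^{q-1}\,r\gamma\lambda_i\le\tfrac12e^{1/(2r)}\lambda_i^q\le\lambda_i^q .
$$

So $\Psi$ never increases. Before step $i$ it lies between $\lambda_i^q$ and $N\lambda_i^q$. It follows that $\lambda_j\le N^{1/q}\lambda_i$ for all $i\le j$. Averaging over $i$ and using (4) proves (3).

We now fix $s$ and count the labels blocked by vectors of size $s$.

*Late steps, $j>M^{1/s}$.* A vector whose only unlabelled element is $u$ blocks $N\pi(\boldsymbol v)\le NMp_s\,\omega(\boldsymbol v)$ labels. By (3) and (2), the count is at most

$$
NMp_s\lambda_j\le2R^rN^{1+\eta/2}M^{1-1/s}p_s\le2R^rN^{1-\eta/2}.
$$

*Early steps, $j\le M^{1/s}$.* Call a tuple in $Q^s$ a *relation* if $\sum_ia_i\iota(z^{(i)})=0$ for some nonzero integers $a_1,\dots,a_s$. The equation says that the coefficients falling in each bin sum to zero. Its solution set thus depends only on which subsets of $[s]$ have coefficient sum zero. There are at most $2^{2^s}$ such patterns, so by Lemma A.3 there are at most $2^{2^s}N^sp_s$ relations.

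Let $B_s$ count the tuples $(i_1,\dots,i_{s-1},z)$ with two properties:

- $i_1,\dots,i_{s-1}\le M^{1/s}$ are distinct completed steps;
- the labels drawn at these steps, followed by $z$, form a relation.

At every early step, at most $B_s$ labels are blocked by vectors of size $s$. Since the process is spread,

$$
\mathbb EB_s\le M^{(s-1)/s}\cdot2^{2^s}N^sp_s\cdot\Big(\frac2{\varepsilon N}\Big)^{s-1}=O(N^{1-\eta}).
$$

By Markov's inequality, with probability $1-O(N^{-\eta/2})$ we have $B_s\le N^{1-\eta/2}$ for all $4\le s\le r$.

On this event, only $O(N^{1-\eta/2})$ labels are blocked at any step. For large $N$ this is less than $\varepsilon N/4$, so the process finishes. ∎

### B.2 Random bijections

The last labels of a random bijection are far from uniform, so we need a substitute for Lemma A.4. We use the following case of the Halász-type inequality of Ferber, Jain and Zhao [17, Theorem 1.11].

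> Let $\ell$ be even, and suppose that real vectors $\boldsymbol a_i$ can be partitioned into $\ell$ groups, each of rank $6$. With independent uniform signs, $\sum_i\pm\boldsymbol a_i$ takes any given value with probability at most $\big(2^{-\ell}\binom\ell{\ell/2}\big)^6\le\ell^{-3}$.

**Lemma B.3.** *Let $Q'\subseteq Q$ have $m\ge N/2$ labels, and let $1\le s\le8$. Suppose that $\boldsymbol v\in\mathbb Z^m$ has, for every integer $a$, at least $s$ entries different from $a$. For a uniformly random bijection $h:[m]\to Q'$ and any matrix $\boldsymbol A$,*

$$
\Pr[H(\boldsymbol v)=\boldsymbol A]=O(p_s+N^{-3}),
$$

*with an absolute implied constant.*

*Proof.* We may assume that $N$ is large.

Suppose first that some value $a$ occurs at least $m/2$ times. Subtracting $a$ from every entry changes $H(\boldsymbol v)$ by a fixed matrix and leaves a vector of size between $s$ and $m/2$. Revealing the labels on its support is a $4$-spread process, so Lemma A.4 applies.

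Otherwise, put $g=\lfloor m/24\rfloor$. Greedily choose $6g$ disjoint pairs $(u,w)$ with $v_u\ne v_w$. This is possible because more than $m/2$ entries remain before each choice. Divide the pairs into $g$ groups of six, and reveal their labels in order. This process is also $4$-spread.

Call a group *good* if its six matrices $\iota(h(u))-\iota(h(w))$ are linearly independent. A subspace of dimension at most five contains at most $3^5$ matrices with entries in $\{0,\pm1\}$, since its members are determined by five coordinates (an observation of Odlyzko [19]). Each such matrix equals $\iota(z)-\iota(z')$ for at most $N$ pairs $(z,z')$.

Given the earlier groups, a group therefore fails to be good with probability at most $C/N$, where $C=6\cdot3^5\cdot16$. The probability that at least half of the groups fail is at most $2^g(C/N)^{g/2}=O(N^{-3})$.

Now condition on the unordered pair of labels on each chosen pair, and on all other labels. This determines which groups are good. The orientations of the pairs remain independent and uniform, so $H(\boldsymbol v)$ is a constant plus a sum of terms

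$$
\pm\tfrac12(v_u-v_w)\big(\iota(z)-\iota(z')\big)
$$

with independent signs. If at least half of the groups are good, keep an even number $\ell\ge g/2-1$ of good groups and condition on the other signs. The quoted inequality bounds the probability by $\ell^{-3}=O(N^{-3})$. ∎

### B.3 Families with almost $N$ elements

Let $X$ be a reduced family of $N$ vectors, and put $k=N-|U|\ge0$. For each pair $\{u,w\}\subseteq U$, choose one pair of members of $X$ whose difference is a multiple of $\boldsymbol e_u-\boldsymbol e_w$. The chosen pairs are the edges of a graph $\Gamma$ on $X$. Its number of non-edges is

$$
\binom N2-\binom{N-k}2\le kN. \tag{5}
$$

**Lemma B.4.** *If $1\le k\le N/1000$, there are $\boldsymbol x_0\in\mathbb Z^U$ and an integer $c\ne0$ such that all but at most $24k$ members of $X$ have the form $\boldsymbol x_0+c\boldsymbol e_u$.*

*Proof.* Call a vertex *typical* if it is non-adjacent to at most $8k$ other vertices. By (5), fewer than $N/4$ vertices are not typical. Hence there are adjacent typical vertices $\boldsymbol x$ and $\boldsymbol x'=\boldsymbol x+c(\boldsymbol e_w-\boldsymbol e_u)$. They have at least $N-2-16k$ common neighbors, one of which is typical.

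Let $\boldsymbol y$ be a common neighbor. The three differences around the triangle $\boldsymbol x,\boldsymbol x',\boldsymbol y$ sum to zero and have distinct supports of size two. These supports must be $\{u,w\}$, $\{u,u'\}$ and $\{w,u'\}$ for a third element $u'$. Comparing coefficients leaves two types:

$$
\boldsymbol y=(\boldsymbol x-c\boldsymbol e_u)+c\boldsymbol e_{u'}\qquad\text{or}\qquad\boldsymbol y=(\boldsymbol x+c\boldsymbol e_w)-c\boldsymbol e_{u'} .
$$

Common neighbors of different types differ by $\pm c(\boldsymbol e_{u'}+\boldsymbol e_{u''}-\boldsymbol e_u-\boldsymbol e_w)$ with $u',u''\notin\{u,w\}$. This vector has size at least three, so they are not adjacent.

Since some common neighbor is typical, one type has at most $8k$ members. The other type, together with $\boldsymbol x$ and $\boldsymbol x'$, gives at least $N-24k$ vectors of the required form, possibly with $-c$ in place of $c$. ∎

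### B.4 Completing the proof

Let $b\ge3$ and let $N$ be large. By (1) and Lemma A.1, it suffices to separate a reduced family $X$ of $N$ vectors. Define $k$ and $\Gamma$ as above. All implied constants below are absolute.

Every labelling we construct is injective, so Lemma A.2 handles differences of size at most three. Lemma B.1 shows that (2) holds with

$$
M=N^2,\qquad r=7,\qquad\eta=0.03 .
$$

We use these values in each application of Lemma B.2.

**Case 1: $k>N/1000$.** Apply Lemma B.2 with $W=U$ and $\varepsilon=1/1000$ to the differences of sizes four to seven. The process finishes with probability $1-o(1)$. By Lemma A.4, the probability that it finishes and some larger difference vanishes is $O(N^2p_8)=O(N^{-0.1})$. A separating labelling therefore exists.

**Case 2: $k\le15$.** Add $k$ dummy elements, on which every vector is zero, and choose a uniformly random bijection onto $Q$. All edges of $\Gamma$ are separated. By (5), at most $15N$ other pairs remain.

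Let $\boldsymbol v$ be the difference of one of these pairs, and let $a$ be its most frequent value.

- If at least three entries differ from $a$, Lemma B.3 with $s=3$ gives $\Pr[H(\boldsymbol v)=0]=O(N^{-1.26})$.
- If at most two entries differ from $a$ and $a=0$, Lemma A.2 applies.
- If at most two entries differ from $a$ and $a\ne0$, some bin of the first row contains no exceptional element, because $b\ge3$. Its entry in $H(\boldsymbol v)$ is $aN/b\ne0$.

The probability of any collision is thus $O(N^{-0.26})$.

**Case 3: $16\le k\le N/1000$.** Take $\boldsymbol x_0$ and $c$ from Lemma B.4. Let $Y$ be the set of the at most $24k$ members not of the form $\boldsymbol x_0+c\boldsymbol e_u$.

Join two vectors of $Y\cup\{\boldsymbol x_0\}$ if they differ in at most eight coordinates, and choose a spanning tree in each component. Let $W$ be the set of coordinates in which the endpoints of some tree edge differ. Then $|W|\le192k\le N/5$. Summing along tree paths gives the following property:

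$$
\boldsymbol y,\boldsymbol y'\in Y\cup\{\boldsymbol x_0\},\quad\|\boldsymbol y-\boldsymbol y'\|_0\le8\quad\Longrightarrow\quad\operatorname{supp}(\boldsymbol y-\boldsymbol y')\subseteq W. \tag{6}
$$

*First stage.* Label $W$ using Lemma B.2 with $\varepsilon=1/2$, applied to the differences of sizes four to seven that are supported in $W$. This process is $4$-spread. If it finishes, define

$$
F=\{z\in Q:\ c\,\iota(z)=H(\boldsymbol y-\boldsymbol x_0)\text{ for some }\boldsymbol y\in Y\text{ with }3\le\|\boldsymbol y-\boldsymbol x_0\|_0\le6\}.
$$

This set is well defined by (6). If the process stops early, put $F=\emptyset$.

Each $\boldsymbol y$ contributes at most one label to $F$. Suppose that $\|\boldsymbol y-\boldsymbol x_0\|_0=s\in\{3,\dots,6\}$. Apply Lemma A.3 with the additional coefficient $-c$. It shows that at most $N^{s+1}p_{s+1}$ assignments to the support of $\boldsymbol y-\boldsymbol x_0$ make $\boldsymbol y$ contribute. The probability that it contributes is therefore at most $4^sNp_{s+1}=O(N^{-0.53})$.

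Hence $\mathbb E|F|=O(kN^{-0.53})$. With probability $1-o(1)$, the first stage finishes and $|F|\le k/2$. We continue only on this event.

*Second stage.* Put $Q'=Q\setminus(h(W)\cup F)$. Then

$$
|Q'|\ge N/2,\qquad|Q'|-|U\setminus W|\ge k-|F|\ge8 .
$$

Add dummy elements to $U\setminus W$ until it has $|Q'|$ elements, and choose a uniformly random bijection onto $Q'$. There are at least eight dummies, and every vector is zero on them.

*Differences of sizes four to seven.* Such a difference involves a member of $Y$. If both members lie in $Y$, it is supported in $W$ by (6), and the first stage handled it.

Otherwise it is $\pm(\boldsymbol y-\boldsymbol x_0-c\boldsymbol e_u)$, where $\boldsymbol y-\boldsymbol x_0$ is supported in $W$ by (6). If $u\in W$, the first stage again handled it. If $u\notin W$, then $\boldsymbol y-\boldsymbol x_0$ has size between three and six. A collision would then give $h(u)\in F$, contrary to $h(u)\in Q'$.

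*Differences of size at least eight.* Let $\boldsymbol v$ be such a difference.

If at most seven elements of its support lie outside $W$, reveal their labels directly after the first stage. The combined process is $4$-spread, so Lemma A.4 bounds the probability of a collision by $4^8p_8$.

Otherwise, condition on the first stage. On the elements of the second stage, $\boldsymbol v$ has at least eight nonzero entries and at least eight zero entries. Lemma B.3 with $s=8$ bounds the probability by $O(p_8+N^{-3})$.

Summing over fewer than $N^2$ differences gives $O(N^{-0.1})$. The two stages therefore produce a separating labelling with probability $1-o(1)$. This completes the last case. ∎

## C Proof of Theorem 2.2

For $b=2$ we have $\rho_{2j}=4^{-j}\binom{2j}j$. Thus $\rho_4=3/8$, $\rho_6=5/16$, $\rho_8=35/128$ and $\rho_{10}=63/256$. Monotonicity and the inequality $\rho_5^2\le\rho_4\rho_6$ give the following bounds.

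| $s$ | $4$ | $5$ | $6,7$ | $8,9$ |
|---|---|---|---|---|
| upper bound on $1.92^{\,2-2/s}\rho_s$ | $0.998$ | $0.973$ | $0.957$ | $0.873$ |

Take a reduced family of $t=\lfloor1.92^d\rfloor$ vectors. For large $d$ we have $|U|\le t\le N/2$. Since $0.998<2^{-0.002}$, condition (2) holds with $M=t^2$, $r=9$ and $\eta=0.002$.

Apply Lemma B.2 with $W=U$ and $\varepsilon=1/2$ to the differences of sizes four to nine. Smaller differences are handled by Lemma A.2. By Lemma A.4, the probability that the process finishes and some larger difference vanishes is at most

$$
4^{10}\,t^2\,(63/256)^d=o(1).
$$

A separating labelling therefore exists. ∎

## D Proof of Theorem 2.3

For the lower bound, choose the values of $\varphi$ independently and uniformly from $P^d$. Given two distinct multisets, fix all values except that of one element whose multiplicities differ. At most one of its $N$ possible values causes a collision. A union bound now covers any $\lfloor\sqrt N\rfloor$ multisets.

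For the upper bound we follow the random construction of [2, 3]. Put $M=(rb)^d$ and $n=2\cdot3^d$. Since $rb\le r2^r\le3^r$, we have $n^r\ge2M$. Take $r$ disjoint sets of $n$ elements each, and fix $2M$ transversals, that is, sets with one element from each.

The points of $P$ are equally spaced, so under any $\varphi$ the sums of these transversals take at most $M$ values. Pairing transversals with equal sums leaves at most $M$ unpaired. Thus every $\varphi$ has at least $M/2$ disjoint colliding pairs.

There are $N^{rn}$ possible restrictions of $\varphi$ to the chosen elements. Put $\Lambda=rn\ln N+1$. We claim that some family of at most $4\sqrt{2\Lambda M}$ transversals cannot be separated.

If $2\Lambda\ge M$, take all $2M$ transversals. Otherwise, keep each independently with probability $p=\sqrt{2\Lambda/M}$. The probability that some $\varphi$ separates the resulting family is at most

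$$
N^{rn}(1-p^2)^{M/2}\le N^{rn}e^{-\Lambda}=e^{-1}.
$$

By Markov's inequality, more than $4pM=4\sqrt{2\Lambda M}$ transversals are kept with probability at most $1/2$. Since $e^{-1}+1/2<1$, the claim follows.

Finally, $\ln b\le0.7r$ gives $\Lambda\le1.4\,r^2d\,3^d+1\le2r^2d\,3^d$. Hence

$$
T_{\rm sum}(d,b)<4\sqrt{2\Lambda M}\le8r\sqrt d\,(3rb)^{d/2}.
$$

The last assertion of the theorem follows by taking logarithms and applying Theorem 2.1. ∎
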